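# How far the parameter condition of the prediction-correction primal-dual hybrid gradient method can be relaxed

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The prediction-correction primal-dual hybrid gradient method of Bing, Sui and Sun solves linearly constrained convex programs that have a saddle point, provided that its proximal parameters satisfy $\|A\|^2<4rs$. We study this condition when the step length of the correction may be chosen freely. The constant 4 is optimal: for any larger constant and small enough $s/r$, there is a strongly convex quadratic program in two variables on which every sequence of nonnegative step lengths fails. However, the condition is not sharp for any fixed pair $(r,s)$. Let $L_*$ be the supremum of the bounds on $\|A\|$ under which some constant step length guarantees convergence. For $s\leqslant r$ we prove that $s^2/20\leqslant L_*^2-4rs\leqslant4s^2$. For $s\geqslant r$ we prove that $L_*$ has order $(rs^2)^{1/3}$, up to a factor $(1+\ln(s/r))^{2/3}$.

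**KEYWORDS:** step size condition, counterexample, periodic orbit, global convergence

**MSC2010:** 90C25 90C30

## INTRODUCTION

Given a convex function $\theta:\mathbb R^n\to\mathbb R$, a closed convex set $\mathscr X\subseteq\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, consider the problem

$$\min\{\theta(x)\mid Ax=b\ (\text{or}\geqslant b),\ x\in\mathscr X\}.\tag{1}$$

Its Lagrangian is $\mathscr L(x,\lambda)=\theta(x)-\lambda^{\mathrm T}(Ax-b)$. The multiplier ranges over $\Lambda=\mathbb R^m$ for equations and over $\Lambda=\mathbb R^m_+$ for inequalities. We write $w=(x,\lambda)$ and $\mathscr W=\mathscr X\times\Lambda$, and we always assume that $\mathscr L$ has a saddle point on $\mathscr W$.

The primal-dual hybrid gradient (PDHG) method [1] need not converge on (1) [2]. Bing, Sui and Sun [3] therefore use a PDHG step with parameters $r,s>0$ only as a predictor:

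$$\begin{aligned}\tilde x^k&=\arg\min_{x\in\mathscr X}\Big\{\mathscr L(x,\lambda^k)+\frac r2\|x-x^k\|^2\Big\},\\ \tilde\lambda^k&=\arg\max_{\lambda\in\Lambda}\Big\{\mathscr L(\tilde x^k,\lambda)-\frac s2\|\lambda-\lambda^k\|^2\Big\}.\end{aligned}\tag{2}$$

Their prediction-correction PDHG (PC-PDHG) method then takes the projected step

$$w^{k+1}=P_{\mathscr W}[w^k-h_kd_2(\tilde w^k)],\qquad d_2(\tilde w^k)=\begin{pmatrix}\tilde\xi^k-A^{\mathrm T}\tilde\lambda^k\\ A\tilde x^k-b\end{pmatrix},\tag{3}$$

where $\tilde\xi^k\in\partial\theta(\tilde x^k)$ comes from the optimality condition of (2). For a particular rule for $h_k>0$, they prove convergence when

$$\|A\|^2<4rs.\tag{4}$$

This is the positive definiteness requirement of the contraction framework of He and Yuan [4, 5]. We ask whether another choice of $h_k$ allows it to be weakened, and by how much.

For related methods such questions have precise answers. The condition $\|A\|^2<rs$ of Chambolle and Pock [6] has been relaxed to $\|A\|^2<4rs/3$, which is sharp [7, 8]. For an extrapolation parameter $\vartheta>1/2$ the sharp bound is $4rs/(1+2\vartheta)$ [9]. Further ranges are known for $\vartheta\leqslant1/2$ [10] and for a variant with a convex combination step [11]. Methods with a different predictor can avoid any bound on $\|A\|$ [12].

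The sharp bounds in Refs. 7–9 depend only on the product $rs$, and they are attained by unconstrained bilinear saddle problems. Such examples give no restriction for (2)–(3), because short steps make them converge for all $r,s$ (see Example 1). To our knowledge, neither convergence of (2)–(3) beyond (4) nor an obstruction valid for all step lengths has been established.

We obtain both. First, the constant 4 in (4) cannot be increased, even if the step lengths $h_k\geqslant0$ are chosen with full knowledge of the problem (Theorem 2). The counterexample has two variables, with $\mathscr X=\mathbb R^2_+$ and $s/r$ small.

Second, the true threshold is not a function of $rs$. Call $L$ *admissible* for $(r,s)$ if there is an $h>0$ such that (2)–(3) with $h_k\equiv h$ converges to a saddle point, from every starting point, for every problem (1) of any dimension with $\|A\|\leqslant L$. Let $L_*$ be the supremum of the admissible $L$. Theorems 1 and 3 give

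$$4rs+\frac{s^2}{20}\leqslant L_*^2\leqslant4rs+4s^2\qquad(s\leqslant r),\tag{5}$$

$$\frac15(rs^2)^{1/3}\leqslant L_*\leqslant50\,(rs^2)^{1/3}\Big(1+\ln\frac sr\Big)^{2/3}\qquad(s\geqslant r).\tag{6}$$

Thus $L_*^2/(4rs)$ always exceeds 1. It tends to 1 as $s/r\to0$, and it grows like $(s/r)^{1/3+o(1)}$ as $s/r\to\infty$.

Our merit function contains the optimal value of a proximal subproblem, a device used in another setting by Zhang and Luo [13]. The upper bounds in (5) and (6) use convex interpolation [14] and orbits built from roots of unity, as in the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut [15]. Here many frequencies are combined through a nonnegative kernel, a step suggested by the multiplier theory of Zames and Falb [16].

## PRELIMINARIES

In this section, we state the method and collect the facts about it that hold for all $r,s>0$. The normal cone of $\mathscr X$ at $x$ is denoted by $N_{\mathscr X}(x)$, the set of saddle points by $\mathscr W^*$, and the optimal value by $\theta^*$.

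**Algorithm 1 (PC-PDHG with free step lengths)**

Step 1: Take $r,s>0$ and $w^0\in\mathscr W$, and put $k=0$.

Step 2: Compute $\tilde w^k$ from (2), together with a subgradient $\tilde\xi^k\in\partial\theta(\tilde x^k)$ such that

$$r(x^k-\tilde x^k)+A^{\mathrm T}\lambda^k-\tilde\xi^k\in N_{\mathscr X}(\tilde x^k).\tag{7}$$

Step 3: Choose $h_k\geqslant0$, compute $w^{k+1}$ from (3), increase $k$ by one, and return to Step 2.

The existence of a subgradient satisfying (7) characterizes $\tilde x^k$, and the analysis in Ref. 3 uses such a subgradient. In our counterexamples $\theta$ is differentiable at every $\tilde x^k$, so there is no choice to make.

**Lemma 1** *Let $Q=\begin{pmatrix}rI_n&A^{\mathrm T}\\0&sI_m\end{pmatrix}$. For all $w=(x,\lambda)\in\mathscr W$,*

$$\mathscr G_k(w):=\mathscr L(\tilde x^k,\lambda)-\mathscr L(x,\tilde\lambda^k)\leqslant(\tilde w^k-w)^{\mathrm T}d_2(\tilde w^k)\leqslant(\tilde w^k-w)^{\mathrm T}Q(w^k-\tilde w^k).\tag{8}$$

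*Proof*: The first inequality is the subgradient inequality for $\theta$. The second is Lemma 1 of Ref. 3. It is the sum of the optimality conditions of the two subproblems in (2) and does not use (4). □

Replacing $(\theta,A,b,r,s,h_k)$ by $(\theta/r,A/r,b/r,1,s/r,rh_k)$ leaves the iterates unchanged. The theorems are stated for general $r$, but **in the remaining lemmas, the example and all proofs we take $r=1$**.

## GLOBAL CONVERGENCE BEYOND THE PRODUCT CONDITION

In this section, $h_k\equiv h>0$ and $\|A\|\leqslant L$. When $\|A\|^2>4rs$, the matrix $Q+Q^{\mathrm T}$ is indefinite and the contraction argument of Ref. 3 breaks down. We compensate with the optimal value of the primal subproblem,

$$\Psi(w)=\min_{x'\in\mathscr X}\Big\{\mathscr L(x',\lambda)+\frac12\|x'-x\|^2\Big\}.$$

This function is continuous. For $w^*\in\mathscr W^*$ we have $\Psi(w^*)=\theta^*$, and the choice $x'=x^*$ gives

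$$\Psi(w)\leqslant\theta^*+\tfrac12\|x-x^*\|^2,\qquad\forall w\in\mathscr W.\tag{9}$$

For a fixed $k$, put

$$u=x^k-\tilde x^k,\quad v=\frac{x^{k+1}-x^k}h,\quad y=s(\lambda^k-\tilde\lambda^k),\quad z=\frac{\lambda^k-\lambda^{k+1}}h,$$

and let $g=A^{\mathrm T}y/(2s)$ and $\delta=u+g$. The next two lemmas estimate the changes in the distance and in $\Psi$.

**Lemma 2** *For all $w\in\mathscr W$,*

$$\begin{aligned}&\frac{\|w^{k+1}-w\|^2-\|w^k-w\|^2}{2h}+\mathscr G_k(w)\\&\qquad\leqslant-\|\delta\|^2+\|g\|^2-hv^{\mathrm T}(\delta+g)-\frac h2\|v\|^2-\Big(\frac1s-\frac h2\Big)\|y\|^2.\end{aligned}\tag{10}$$

*Proof*: The projection in (3) satisfies

$$\|w^{k+1}-w\|^2\leqslant\|w^k-w\|^2-h^2(\|v\|^2+\|z\|^2)-2h(w^{k+1}-w)^{\mathrm T}d_2(\tilde w^k).$$

Apply the first inequality of (8) at $w$ and the second at $w^{k+1}$. Since

$$w^{k+1}-\tilde w^k=(\delta-g+hv,\ y/s-hz),\qquad Q(w^k-\tilde w^k)=(\delta+g,\ y),$$

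we obtain

$$(w^{k+1}-w)^{\mathrm T}d_2(\tilde w^k)\geqslant\mathscr G_k(w)+\|\delta\|^2-\|g\|^2+hv^{\mathrm T}(\delta+g)+\frac{\|y\|^2}s-hz^{\mathrm T}y.$$

It remains to use $2z^{\mathrm T}y-\|z\|^2\leqslant\|y\|^2$. □

**Lemma 3** *If $hs\leqslant1$ and $hL^2\leqslant1$, then*

$$\frac{\Psi(w^{k+1})-\Psi(w^k)}h\geqslant(1-hL^2)\|y\|^2+v^{\mathrm T}(\delta-g)-\frac h2\|v\|^2.\tag{11}$$

*Proof*: Let $\ell=A\tilde x^k-b$. For equality constraints, $y=z=\ell$. For inequality constraints, $y_i=\min\{s\lambda_i^k,\ell_i\}$ and $z_i=\min\{\lambda_i^k/h,\ell_i\}$, so either $y_i=z_i=\ell_i$ or $0\leqslant y_i\leqslant z_i\leqslant\ell_i$. In both cases

$$z^{\mathrm T}\ell\geqslant\|z\|^2\geqslant\|y\|^2.\tag{12}$$

Let $x'=\tilde x^k+e\in\mathscr X$. Strong convexity of the subproblem gives

$$\mathscr L(x',\lambda^k)+\tfrac12\|x'-x^k\|^2\geqslant\Psi(w^k)+\tfrac12\|e\|^2.$$

Substituting $\lambda^{k+1}=\lambda^k-hz$ and $x^{k+1}=x^k+hv$, we get

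$$\mathscr L(x',\lambda^{k+1})+\tfrac12\|x'-x^{k+1}\|^2\geqslant\Psi(w^k)+hz^{\mathrm T}\ell+hv^{\mathrm T}u+hz^{\mathrm T}Ae+\tfrac12\|e-hv\|^2.$$

The minimum of the last two terms over $e\in\mathbb R^n$ is

$$h^2v^{\mathrm T}A^{\mathrm T}z-\frac{h^2}2\|A^{\mathrm T}z\|^2\geqslant-\frac{h^2}2\|v\|^2-h^2L^2\|z\|^2.$$

Now minimize over $x'$ and apply (12). □

**Theorem 1** *Suppose that*

$$\|A\|^2\leqslant4rs+\frac{s^2}{12}\Big(1+\frac sr\Big)^{-2/3},\qquad h_k\equiv h=\frac1{12r}\Big(1+\frac sr\Big)^{-4/3}.\tag{13}$$

*Then the sequence $\{w^k\}$ of Algorithm 1 converges to a point of $\mathscr W^*$. Moreover, there is a constant $C$, independent of $N$ and $w$, such that the mean $(\bar x^N,\bar\lambda^N)$ of $\tilde w^0,\dots,\tilde w^{N-1}$ satisfies*

$$\mathscr L(\bar x^N,\lambda)-\mathscr L(x,\bar\lambda^N)\leqslant\frac{\|w^0-w\|^2+C}{2hN},\qquad\forall w\in\mathscr W.$$

*Proof*: Put

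$$t=(1+s)^{-2/3},\qquad\beta=\frac t{12},\qquad\kappa=1+\frac{st}{48},\qquad L^2=4s\kappa.$$

Then $h=t^2/12$ and $\|A\|\leqslant L$. The function $st^2$ is largest at $s=3$, where it is less than $1/2$, and $s^2t^3<1$. Hence $hs<1$ and $hL^2=st^2/3+s^2t^3/144<1/5$. Define

$$\Phi_k(w)=\tfrac12\|w^k-w\|^2-\beta\big(\Psi(w^k)-\theta^*\big).$$

Subtracting $\beta$ times (11) from (10) gives

$$\begin{aligned}\frac{\Phi_{k+1}(w)-\Phi_k(w)}h+\mathscr G_k(w)\leqslant{}&-\|\delta\|^2-(\beta+h)v^{\mathrm T}\delta-\frac h2(1-\beta)\|v\|^2\\&+(\beta-h)v^{\mathrm T}g+\|g\|^2-\Big(\frac1s+\frac{4\beta}5-\frac h2\Big)\|y\|^2.\end{aligned}$$

We have

$$\frac h2(1-\beta)-\frac{(\beta+h)^2}4\geqslant\frac{11t^2}{288}-\frac{t^2}{144}=\frac{t^2}{32},\qquad\beta-h=\frac{t(1-t)}{12},\qquad\|g\|^2\leqslant\frac\kappa s\|y\|^2.$$

Completing squares, we find that the right-hand side above is at most

$$-\Big\|\delta+\frac{\beta+h}2v\Big\|^2-\frac1{32}\Big\|tv-\frac43(1-t)g\Big\|^2-\frac Ds\|y\|^2,\tag{14}$$

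where

$$D=1+st\Big(\frac1{40}+\frac{1-t}{24}\Big)-\kappa\Big(1+\frac{(1-t)^2}{18}\Big).$$

Since $1-t=t((1+s)^{2/3}-1)\leqslant2st/3$,

$$\kappa\Big(1+\frac{(1-t)^2}{18}\Big)\leqslant1+\frac{st(1-t)}{27}+\frac{19\,st}{864}.$$

As $19/864<1/40$, it follows that $D>0$. Thus (14) is a negative definite quadratic form in $(u,v,y)$, and for some $c_0>0$,

$$\Phi_{k+1}(w)+h\mathscr G_k(w)\leqslant\Phi_k(w)-c_0\|w^k-\tilde w^k\|^2,\qquad\forall w\in\mathscr W.\tag{15}$$

For $w^*\in\mathscr W^*$ we have $\mathscr G_k(w^*)\geqslant0$, and (9) gives $\Phi_k(w^*)\geqslant\frac{1-\beta}2\|w^k-w^*\|^2$. By (15), $\{w^k\}$ is bounded and $w^k-\tilde w^k\to0$. Passing to the limit in (8) shows that any cluster point $\hat w$ is a saddle point. The nonincreasing sequence $\Phi_k(\hat w)$ tends to zero along a subsequence, because $\Psi$ is continuous. Hence $w^k\to\hat w$.

Finally, sum (15) over $k<N$. The stated bound follows from Jensen's inequality and the boundedness of $\Psi(w^N)$. □

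Since $12\cdot2^{2/3}<20$, Theorem 1 proves the lower bounds in (5) and (6).

**Remark 1** Replace $(A,b,s)$ by $(cA,cb,c^2s)$ with $c>0$. In terms of the original multiplier, the predictor is unchanged, while the correction uses the length $h$ for $x$ and $c^2h$ for $\lambda$. The two sides of the inequality in (13) grow like $c^2$ and $c^{8/3}$, so it holds for large $c$. Hence, with separate primal and dual step lengths, every pair $(r,s)$ can be used. The obstructions below concern the single step length in (3).

## DIVERGENCE FOR ALL STEP LENGTHS

In this section, we show that the constant in (4) is optimal. We construct a ray that is invariant under (3) for every step length and along which the method moves outwards.

**Theorem 2** *Let $\kappa>1$ and suppose that*

$$\frac sr\leqslant\frac{(\kappa-1)^3}{8\kappa(3\kappa-2)}.\tag{16}$$

*For either type of constraint, there is a problem (1) with $\mathscr X=\mathbb R^2_+$, $m=1$, $\|A\|^2=4\kappa rs$, a positive definite quadratic form $\theta$, and $\mathscr W^*=\{0\}$, which has the following property. There are $w^0\neq0$ and $p>0$ such that, for all choices of $h_k\geqslant0$,*

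$$w^k=\prod_{j<k}(1+ph_j)\,w^0.$$

*Proof*: Put

$$\epsilon=\frac{\kappa-1}2,\qquad a=2\sqrt{s\epsilon},\qquad c=2\sqrt{s(1+\epsilon)},\qquad p=\frac{2s}\epsilon.$$

Let $A=(a,-c)$ and $b=0$, so that $\|A\|^2=4\kappa s$. Define

$$\tilde x=\Big(\frac{s\kappa}a,\ \frac c2\Big),\qquad x^0=\Big(\frac{\tilde x_1+a}{1+p},\ 0\Big),\qquad\lambda^0=\frac\epsilon2,\qquad\xi=x^0-\tilde x+A^{\mathrm T}\lambda^0.$$

Direct calculation gives

$$A\tilde x=-s=-p\lambda^0,\qquad\xi-A^{\mathrm T}(\lambda^0+1)=(-px_1^0,\ c/2).\tag{17}$$

By (16),

$$x_1^0\tilde x_1<\tilde x_1^2+a\tilde x_1=\frac{s\kappa(3\kappa-2)}{4\epsilon}\leqslant\frac{\epsilon^2}4.$$

Together with (17), this yields

$$\xi^{\mathrm T}\tilde x=-px_1^0\tilde x_1+\frac{c^2}4-s(\lambda^0+1)=\frac{s\epsilon}2-px_1^0\tilde x_1>0.$$

Therefore the matrix

$$H=\frac{\xi\xi^{\mathrm T}}{\xi^{\mathrm T}\tilde x}+I_2-\frac{\tilde x\tilde x^{\mathrm T}}{\|\tilde x\|^2}$$

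is positive definite, and $H\tilde x=\xi$. Take $\theta(x)=\frac12x^{\mathrm T}Hx$. The only solution of (1) is $x^*=0$. Its multipliers are determined by $-A^{\mathrm T}\lambda^*\geqslant0$, which means $\lambda^*=0$.

Now start from $\tau w^0$ with $\tau>0$. The point $\tau\tilde x$ satisfies (7) with the zero normal vector, so it is the primal predictor. By (17), the dual predictor is $\tau(\lambda^0+1)>0$, and

$$d_2=\tau\,(-px_1^0,\ c/2,\ -p\lambda^0).$$

Hence $P_{\mathscr W}[\tau w^0-hd_2]=(1+ph)\tau w^0$ for every $h\geqslant0$. The assertion follows by induction. □

**Remark 2** Every convex combination of these iterates equals $\tau w^0$ with $\tau\geqslant1$. Thus averaging, restarting from averages and anchoring to $w^0$ do not help. For the values $r=400$ and $s=2.01/r$ used in the experiments of Ref. 3, condition (16) already holds with $\kappa=1.05$.

## PERIODIC ORBITS FOR CONSTANT STEP LENGTHS

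In this section, we prove the upper bounds in (5) and (6). All constraints are equations, $b=0$, $h_k\equiv h>0$, and $\mu=1+1/s$. Long steps are excluded by the usual scalar example.

**Example 1** Let $\theta=0$, $\mathscr X=\mathbb R$ and $A=L>0$. Then $\mathscr W^*=\{0\}$ and $w^{k+1}=(I_2-hY)w^k$, where

$$Y=\begin{pmatrix}L^2/s&L^3/s-L\\L&L^2\end{pmatrix},\qquad\operatorname{tr}Y=\mu L^2,\qquad\det Y=L^2.$$

If $h\mu L^2\geqslant4$, then $\operatorname{tr}(I_2-hY)\leqslant-2$, so the method fails from some starting point. On the other hand, the eigenvalues of $Y$ always have positive real parts, so the method converges on this example when $h$ is small.

Short steps require the projection. The next lemma turns periodic data into an instance of (1).

**Lemma 4** *Let $x^k,\tilde x^k\in\mathbb R^n$ and $\lambda^k\in\mathbb R^m$ be $N$-periodic sequences with $\lambda^{k+1}=\lambda^k-hA\tilde x^k$. Put*

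$$\eta^k=x^k-\tilde x^k+A^{\mathrm T}\lambda^k,\qquad\nu^k=\frac{x^k-x^{k+1}}h-(x^k-\tilde x^k)-\frac1sA^{\mathrm T}A\tilde x^k,\tag{18}$$

*and suppose that, for all $j$ and $k$,*

$$\langle\eta^k,\tilde x^j\rangle=0,\qquad\langle\nu^k,x^{k+1}\rangle>\max\{0,\langle\nu^k,\tilde x^j\rangle\}.\tag{19}$$

*Then there is a problem (1) in $\mathbb R^{n+2N}$ with constraint matrix $\mathbf A=(A,0,0)$, a simplex $\mathscr X$, a piecewise affine $\theta$, and $0\in\mathscr W^*$, on which Algorithm 1 has a periodic orbit with multipliers $\lambda^k$.*

*Proof*: Let $e_k$ be the unit vectors of $\mathbb R^N$, indexed modulo $N$, and set

$$\mathbf x^k=(x^k,2\varepsilon e_k,\varepsilon e_k),\qquad\tilde{\mathbf x}^k=(\tilde x^k,\varepsilon e_k,0).$$

Define $\boldsymbol\eta^k$ and $\boldsymbol\nu^k$ from these points and $\mathbf A$ as in (18). Fix $\varepsilon>0$ so small that the strict inequalities in (19) persist. The product $\langle\boldsymbol\eta^k,\tilde{\mathbf x}^j\rangle$ equals $\varepsilon^2$ if $j=k$ and 0 otherwise.

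Let $\mathscr X$ be the convex hull of $0$ and the $2N$ linearly independent points $\mathbf x^j,\tilde{\mathbf x}^j$. For $M>0$ put

$$\mathbf n^k=-M\Big(0,\ 0,\ \sum_{j\neq k+1}e_j\Big).$$

The function $\langle\mathbf n^k,\cdot\rangle$ vanishes at $0$, at $\mathbf x^{k+1}$ and at all $\tilde{\mathbf x}^j$. It equals $-M\varepsilon$ at the other vertices. Hence, by (19), for large $M$ and all $k$,

$$\mathbf n^k\in N_{\mathscr X}(\tilde{\mathbf x}^k),\qquad\boldsymbol\nu^k+\mathbf n^k\in N_{\mathscr X}(\mathbf x^{k+1}).\tag{20}$$

Let $\xi^k=\boldsymbol\eta^k-\mathbf n^k$ and

$$\theta(\mathbf x)=\max\Big\{0,\ \max_k\langle\xi^k,\mathbf x\rangle-\frac{\varepsilon^2}2\Big\}.$$

Since $\theta\geqslant0=\theta(0)$, the origin is a saddle point. Only the $k$th affine piece is active at $\tilde{\mathbf x}^k$, so $\nabla\theta(\tilde{\mathbf x}^k)=\xi^k$.

The first inclusion in (20) is (7). Thus the predictor at $(\mathbf x^k,\lambda^k)$ consists of $\tilde{\mathbf x}^k$ and $\tilde\lambda^k=\lambda^k-A\tilde x^k/s$. By (18),

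$$\mathbf x^k-h(\xi^k-\mathbf A^{\mathrm T}\tilde\lambda^k)=\mathbf x^{k+1}+h(\boldsymbol\nu^k+\mathbf n^k).$$

By the second inclusion in (20), this point projects onto $\mathbf x^{k+1}$. The dual update holds by assumption. □

We obtain (19) by superposing rotations. Assume $h<\mu$ and $0<\phi_0\leqslant\min\{1,hL\}$. For $0<|\phi|<\phi_0$ write

$$\zeta=e^{\mathrm i\phi},\qquad p=\frac{\zeta-1}h,\qquad q=|p|^2\leqslant\frac{\phi^2}{h^2},\qquad\omega=\frac q{\operatorname{Im}p}=\frac2h\tan\frac\phi2.$$

Call a function $K(\phi)=\sum_{j\in\mathbb Z}K_je^{\mathrm ij\phi}$ a *kernel* if

- the coefficients $K_j$ are nonnegative and summable;
- $K(\phi)=0$ for $\phi_0\leqslant|\phi|\leqslant\pi$;
- $\operatorname{Re}K>0$ and $\omega\operatorname{Im}K\geqslant0$ for $0<|\phi|<\phi_0$.

For a kernel, define on $0<|\phi|<\phi_0$ the functions

$$V=\frac{\operatorname{Re}K+\frac h2\omega\operatorname{Im}K}{\mu-h},\qquad U=V+\omega\operatorname{Im}K,\tag{21}$$

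$$\Gamma=\Big(\frac{L^2-q}{4s^2(1+hq/2)}-\frac1s+h\Big)V-\Big(1+\frac{h\mu q}2\Big)\frac{V^2}U-\frac h2U.\tag{22}$$

Then $0<V\leqslant U$, and $\Gamma$ is even, bounded and continuous on its domain.

**Lemma 5** *If some kernel satisfies $\int_0^{\phi_0}\Gamma\,\mathrm d\phi>0$, then Algorithm 1 has a nonconstant periodic orbit on a problem (1) with $\|A\|=L$.*

*Proof*: Identify $\mathbb R^2$ with $\mathbb C$, with the inner product $\operatorname{Re}(\bar zz')$. We use the identities

$$\bar p\zeta=-p,\qquad\operatorname{Re}p=-\frac{hq}2,\qquad\operatorname{Re}\frac\zeta p=-\operatorname{Re}\frac1p=\frac h2,\qquad\operatorname{Re}(\zeta p)=-\frac{hq}2(1+2\cos\phi).$$

First consider a single frequency $\phi$. Put

$$\rho=\frac Uq,\qquad a=\sqrt{\frac{qV}U},\qquad c=\sqrt{L^2-a^2},\qquad\chi=\operatorname{Re}[(1+\bar p)\zeta]=\cos\phi+\frac{hq}2.$$

Here $a^2\leqslant q\leqslant L^2$ and $\chi>0$. Take $A=(a,c):\mathbb C^2\to\mathbb C$ and

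$$\tilde x^k=\zeta^k(1,0),\qquad\lambda^k=-\frac ap\zeta^k,\qquad x^k=\zeta^k(X_1,X_2),$$

where $X_1=1+a^2/p$ and $X_2=-ac\bar\zeta/(2s\chi)$. Then $\lambda^{k+1}=\lambda^k-hA\tilde x^k$. The first coordinate of $\eta^k$ is zero, so $\langle\eta^k,\tilde x^j\rangle=0$. Furthermore,

$$\nu^k=-\zeta^k\Big(G,\ (1+p)X_2+\frac{ac}s\Big),\qquad G=pX_1+\frac{a^2}s+\frac{a^2}p=p+a^2\Big(\mu+\frac1p\Big).$$

By (21),

$$\rho G=-\frac h2U+\Big(\mu-\frac h2\Big)V+\mathrm i\,\frac{U-V}\omega=K(\phi),$$

and therefore

$$\rho\langle\nu^k,\tilde x^j\rangle=-\operatorname{Re}\big(K(\phi)\zeta^{k-j}\big).\tag{23}$$

The second coordinate contributes $a^2c^2/(4s^2\chi)$ to $\langle\nu^k,x^{k+1}\rangle$. Adding the contributions of the terms $pX_1$, $a^2/s$ and $a^2/p$ of $G$, in this order, gives

$$\begin{aligned}\langle\nu^k,x^{k+1}\rangle={}&\frac{a^2c^2}{4s^2\chi}-\frac h2(q-ha^2q+a^4)-\frac{a^2}s\Big(\cos\phi+\frac{ha^2}2\Big)\\&+\Big[\frac{ha^2}2(1+2\cos\phi)-\frac{a^4}q\cos\phi\Big].\end{aligned}$$

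Since $1/2\leqslant\cos\phi\leqslant1$, $c^2\geqslant L^2-q$, $\rho a^2=V$ and $\rho q=U$, it follows that

$$\rho\langle\nu^k,x^{k+1}\rangle\geqslant\Gamma(\phi).\tag{24}$$

Now take the direct sum of these blocks over the frequencies $\phi_l=2\pi l/N$ with $0<|\phi_l|<\phi_0$, multiplying the sequences in block $l$ by $\sqrt{\rho(\phi_l)/N}$. The resulting sequences are $N$-periodic, and the block diagonal matrix has norm $L$. By (23) and discrete Fourier inversion,

$$\langle\nu^k,\tilde x^j\rangle=\frac{K(0)}N-\sum_{d\equiv j-k\ (\mathrm{mod}\ N)}K_d\leqslant\frac{K(0)}N.$$

By (24),

$$\langle\nu^k,x^{k+1}\rangle\geqslant\frac1N\sum_l\Gamma(\phi_l)\longrightarrow\frac1\pi\int_0^{\phi_0}\Gamma\,\mathrm d\phi>0\qquad(N\to\infty).$$

Hence (19) holds for large $N$, and Lemma 4 applies. The orbit is nonconstant because $A\tilde x^k\neq0$. □

It remains to choose the kernel.

**Theorem 3** *Let $L>0$ and suppose that either*

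*(i) $L^2\geqslant4rs+4s^2$, or*

*(ii) $s\geqslant r$ and $L\geqslant50\,(rs^2)^{1/3}(1+\ln(s/r))^{2/3}$.*

*Then for every $h>0$ there are an equality constrained problem (1), with $\|A\|=L$ and $\mathscr W^*\neq\emptyset$, and a starting point from which Algorithm 1 with $h_k\equiv h$ does not converge.*

*Proof*: By Example 1 we may assume that $h\mu L^2<4$. In both cases $L^2\geqslant4s$, so $h<1/(1+s)<\mu$. We verify the hypothesis of Lemma 5.

(i) Take $K=T$, where $T(\phi)=\max\{0,1-|\phi|/\phi_0\}$ on $[-\pi,\pi]$. Its Fourier coefficients are $\phi_0/(2\pi)$ for $j=0$ and $(1-\cos j\phi_0)/(\pi\phi_0j^2)$ otherwise, so it is a kernel. Here $U=V$. The ratio $\Gamma/V$ does not depend on $\phi_0$, and

$$\lim_{\phi\to0}\frac\Gamma V=\frac{L^2}{4s^2}-\frac1s-1+\frac h2\geqslant\frac h2.$$

Thus $\Gamma>0$ on its domain when $\phi_0$ is small enough.

(ii) Put $R=L/2$, so that $R\geqslant R_0:=25\,[s(1+\ln s)]^{2/3}\geqslant25$. We have $\ln R_0\leqslant3.3(1+\ln s)$, and $R^3/\ln^2R$ is increasing for $R\geqslant25$. Hence

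$$R^3\geqslant1000\,s^2\ln^2R,\qquad R^2\geqslant8s.\tag{25}$$

Also $1<\mu\leqslant2$ and $h\mu R^2<1$. Take

$$\phi_0=hR<\frac1R,\qquad\alpha=\frac1{\ln R}<\frac13,\qquad K=T\cdot(1-p)^{-\alpha},$$

with the principal branch. The function

$$(1-p)^{-\alpha}=\Big(\frac h{1+h}\Big)^\alpha\Big(1-\frac\zeta{1+h}\Big)^{-\alpha}$$

has nonnegative summable coefficients as a series in $\zeta$. Hence so does $K$.

Let $\phi=h\tau$ with $0<\tau<R$. Then $q\leqslant R^2$, $h\mu q<1$ and $\tau\leqslant\omega\leqslant2\tau$. Since

$$1-p=1+\frac{hq}2-\mathrm i\,\frac{\sin\phi}h,$$

the argument of $K$ lies in $(0,\alpha\pi/2)$. In particular, $K$ is a kernel. For $\tau\geqslant2$ we have $(\sin\phi)/h\geqslant3/2\geqslant1+hq/2$, so the argument is at least $\alpha\pi/4$.

Next, $1\leqslant|1-p|^\alpha\leqslant(1+R)^\alpha\leqslant3$. The numerator of $V$ in (21) lies between $0.8|K|$ and $1.1|K|$, and its denominator lies between $0.9$ and $2$. Therefore

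$$\frac T3\leqslant|K|\leqslant1,\qquad\frac{|K|}3\leqslant V\leqslant2|K|,\qquad U\leqslant(1+6R)V.\tag{26}$$

For $\tau\geqslant2$ we also have $U\geqslant\tau|K|\sin(\alpha\pi/4)\geqslant\alpha\tau|K|/2$, and hence $V^2/U\leqslant8/(\alpha\tau)$. For all $\tau$ we have $V^2/U\leqslant2$. It follows that

$$\int_0^RV\,\mathrm d\tau\geqslant\frac R{18},\qquad\int_0^R\frac{V^2}U\,\mathrm d\tau\leqslant4+8\ln^2R\leqslant9\ln^2R.$$

By (22), (25) and (26),

$$\Gamma\geqslant\Big(\frac{R^2}{2s^2}-\frac1s-\frac3R\Big)V-\frac{3V^2}{2U}\geqslant\frac{R^2}{4s^2}V-\frac{3V^2}{2U}.$$

Using (25) once more, we conclude that

$$\int_0^R\Gamma\,\mathrm d\tau\geqslant\frac{R^3}{72s^2}-\frac{27}2\ln^2R>0.\qquad\square$$

Theorem 3 gives the upper bounds in (5) and (6).

## CONCLUSIONS

As a condition on the product $rs$, the requirement $\|A\|^2<4rs$ of the PC-PDHG method is optimal for every rule that produces nonnegative step lengths. For each fixed pair $(r,s)$ it can nevertheless be relaxed by a suitable constant step length, with an ergodic $\mathcal O(1/N)$ rate. For constant step lengths, the gain in $\|A\|^2$ has exact order $s^2$ when $s\leqslant r$. When $s\geqslant r$, the largest admissible norm has order $(rs^2)^{1/3}$ up to a logarithmic factor.

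We have not closed this logarithmic gap, and we do not claim that the larger range makes the method faster. The periodic examples depend on $h$ and may have large dimension. It remains open whether variable step lengths can guarantee convergence in the part of the range of Theorem 3 that Theorem 2 does not cover.
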